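\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\mb}{\mathbf}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ba}{\boldsymbol{\alpha}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Sparse Main Effects in High-Dimensional Matrix Time Series: The Exact Threshold for Block Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $T$ matrices of size $p\times q$ from a main effect factor model whose row effects are identified by a zero minimum. Cen, Liu and Lam (2025) recover all zeros of these effects by a doubly adaptive fused Lasso when the smallest non-zero effect $m$ satisfies $qm^2/\log(pT)\to\infty$. We determine the minimax threshold for this problem, including its constant. If zero and non-zero spells last at least $L$ periods, $N=T/L$, and $\sigma$ is the noise level, the threshold is
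\[
qm^2=8\sigma^2\log\{N\max(p,N)\}.
\]
The original problem is the case $L=1$. Above the threshold, a polynomial-time procedure succeeds without knowing $m$ or $\sigma$, under the same dependent, heteroscedastic and non-Gaussian noise as in that work. Below it, every procedure fails with probability tending to one in the worst case. For $L=1$, we also show that the doubly adaptive fused Lasso needs at least $1.86$ times the optimal squared signal, and at least three times when $p\ge T$, however its penalty level is chosen.
\end{abstract}

\section{Introduction}

Many economic data sets arrive as a sequence of tables, such as employment by state and industry. Matrix factor models (Wang et al., 2019) describe the interaction of rows and columns in such data. The main effect factor model (MEFM) of Lam and Cen (2025) adds time-varying effects for single rows and columns:
\begin{equation}\label{model}
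\mb X_t=\mu_t\one_p\one_q^\top+\ba_t^*\one_q^\top+\one_p\bb_t^{*\top}+\mb A_r\mb F_t\mb A_c^\top+\mb E_t,\qquad t\in[T].
\end{equation}
If the smallest row effect is normalized to zero, the zeros of $\ba_t^*$ mark the units that share the lowest level at time $t$. This paper asks how far the other units must lie above that level for all zeros to be found.

\paragraph{Related literature and motivation.}
The closest work is Cen, Liu and Lam (2025), who introduced this identification and the Doubly Adaptive Fused Lasso (DAFL). Their Theorem~5 proves \emph{block consistency}, meaning that all zeros are recovered with probability tending to one. Its assumptions force the smallest non-zero effect $m$ to satisfy
\begin{equation}\label{old}
qm^2/\log(pT)\to\infty,
\end{equation}
and the penalty level must lie between the orders $\log(pT)/q$ and $m^2$. No lower bound is given, and \eqref{old} does not improve when the zeros are persistent. Later work on MEFM treats multilevel structure (Liu et al., 2026) and change points (Cen and Cho, 2026). To our knowledge, \eqref{old} remains the best available condition for block consistency.

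Sharp thresholds are known when the null level is given. For a vector of length $d$ in standard Gaussian noise and a support of unrestricted size, the critical signal is $\sqrt{8\log d}$ to first order (Butucea et al., 2018); see Gao and Stoev (2020) for dependent errors. For a symmetric two-state Gaussian hidden Markov model, Kaddouri and Ndaoud (2026) show that persistence replaces the sample size in the logarithm by the number of transitions. When the null level of a single vector is unknown, Carpentier et al.\ (2021) derive minimax rates for estimating it and control the false discovery rate. Kim and Ramdas (2025) construct confidence sets for the index of the smallest mean.

These results do not determine the threshold in \eqref{model}. Each period has its own unknown baseline, which may be attained by a single unit. The non-zero effects are arbitrary, so they need not form clusters across units or be piecewise constant in time. Subtracting the sample minimum, as DAFL does, adds an error of the same order as the threshold itself.

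\paragraph{Contributions and organization.}
We replace \eqref{old} by a condition that is necessary and sufficient to first order (Theorems~\ref{upper} and~\ref{lower}). Without persistence, the critical value of $qm^2/\sigma^2$ is $8\log(pT)$ for $T\le p$ and $16\log T$ for $T\ge p$. With spells of length at least $L$, the sample size $T$ is replaced by $T/L$. The main new step concerns periods with few zeros. If many non-zero effects lie near $m$, one of them may look like a zero, but together they also give an upper bound on the baseline. We show that this bound compensates for their number. Proposition~\ref{dafl} shows that no choice of penalty level lets DAFL attain the threshold.

Section~2 describes the procedure and Section~3 gives its theory. Section~4 treats DAFL and Section~5 concludes. The proofs are in the supplement.

\paragraph{Notations.}
We write $[n]=\{1,\dots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, $a_+=a\vee0$ and $\mb M_n=\mb I_n-n^{-1}\one_n\one_n^\top$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The symbols $\circ$, $\triangle$ and $\bar\Phi$ stand for the entrywise product, the symmetric difference and the standard normal upper tail. All limits are taken as $\min(p,q,T)\to\infty$.

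\section{Model and Estimation}

\subsection{Sparse blocks and the critical signal}

We treat the row effects. The results for columns follow by transposing $\mb X_t$. The sparse block of unit $i$ is $\cS_i=\{t:\alpha^*_{t,i}=0\}$. Put $\cS=(\cS_1,\dots,\cS_p)$, and let $K_t$ be the number of zeros of $\ba_t^*$.

A \emph{run} of a set $S\subseteq[T]$ is a maximal interval on which the indicator of $S$ is constant. For $L\in[T]$, let $\mathcal P_L$ consist of the sets whose runs all have length at least $L$. For $m>0$, define
\[
\Theta(m,L)=\big\{\ba^*:\ \min_i\alpha^*_{t,i}=0,\ \ \alpha^*_{t,i}\in\{0\}\cup[m,\infty),\ \ \cS_i\in\mathcal P_L\ \text{ for all }t,i\big\}.
\]
For $L=1$ there is no restriction on the pattern over time. The grand means $\mu_t$ are unrestricted throughout.

Let $\bar X_{t,i}$ and $\bar E_{t,i}$ be the averages of the $i$-th rows of $\mb X_t$ and $\mb E_t$. Under the identification (IC) below,
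\begin{equation}\label{rowmean}
\bar X_{t,i}=\nu_t+\alpha^*_{t,i}+\bar E_{t,i},\qquad \nu_t=\mu_t+q^{-1}\one_q^\top\bb_t^*.
\end{equation}
With $\Sigma_{ij}$ the idiosyncratic standard deviations in (E1) below, set
\begin{equation}\label{crit}
\sigma^2=\max_{i\in[p]}\frac1q\sum_{j=1}^q\Sigma_{ij}^2,\quad N=\frac TL,\quad \ell=\log\{N(p\vee N)\},\quad m_*=\sigma\sqrt{\frac{8\ell}q}.
\end{equation}

\subsection{Block estimation}

The inputs are $L$ and a fixed tolerance $\eps\in(0,1/10]$. The choice $L=1$ is always valid. Put
\[
J=\lceil4/\eps^2\rceil,\qquad b=\frac{\log N}{\ell}\in[0,1/2],\qquad h(x)=\sqrt{\eps^2+\frac{\log x}{\ell}}\quad(x\ge1).
\]

\paragraph{Step 1: scaling.}
Let $\mb W_i$ be the $T\times q$ matrix whose $t$-th row is the $i$-th row of $\mb M_p\mb X_t\mb M_q$. Let $\rho_R(\cdot)$ be the Frobenius distance to the matrices of rank at most $R$. With $R=\lfloor\sqrt{T\wedge q}\rfloor$, define
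\[
\wh\sigma=\max_i\rho_R(\mb W_i)/\sqrt{Tq},\qquad \wh\tau=\wh\sigma\sqrt{2\ell/q}.
\]
Steps 2 and 3 are run separately for each $t$ on $y_i=\bar X_{t,i}/\wh\tau$. The order statistics are $y_{(1)}\le\dots\le y_{(p)}$, with ties broken by index.

\paragraph{Step 2: periods with many zeros.}
Let $Q(z)=\#\{i:|y_i-z|\le2\eps\}$. Call $z\in\mathbb R$ a \emph{level} if
\begin{align}
Q(z)&\ge 2J\vee\tfrac12\#\{i:y_i\le z+1+5\eps\},\label{a}\\
y_{(1)}&\ge z-\sqrt{2-b}-\eps.\label{b}
\end{align}
If a level exists, let $\wh z$ be the smallest one (see Remark~\ref{comp}). Declare unit $i$ to be zero exactly when $y_i\le\wh z+1+5\eps$.

\paragraph{Step 3: periods with few zeros.}
Suppose there is no level. Call $k\in[8J\wedge p]$ \emph{admissible} if some $z\in\mathbb R$ satisfies
\begin{align}
\sum_{i\le k}(y_{(i)}-z)^2&\le h(N)^2,\label{c}\\
y_{(k+j)}&\ge z+2-h(p/j)\qquad\text{for all }J\le j\le p-k.\label{d}
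\end{align}
Take the largest admissible $k$, or $k=1$ if there is none. Declare the units with the $k$ smallest values to be zero.

\paragraph{Step 4: persistence.}
Let $\check\cS_i$ be the set of periods in which unit $i$ was declared zero. The estimator $\wh\cS_i$ is any minimizer of $|S\triangle\check\cS_i|$ over $S\in\mathcal P_L$. For $L=1$, this is $\check\cS_i$ itself.

Step 2 is a variant of the modal interval of Chernoff (1964). In Step 3, \eqref{c} asks that the proposed zeros fit a common baseline $z$, and \eqref{d} asks that the remaining units leave enough room above $z$. The use of low order statistics to learn about a minimum mean appears in Carpentier et al.\ (2021).

\paragraph{Estimation of main effects.}
Let $\wh\nu_t$ be the average of $\bar X_{t,i}$ over $\{i:t\in\wh\cS_i\}$, or $\min_i\bar X_{t,i}$ if that set is empty. Put $\wh\alpha_{t,i}=0$ for $t\in\wh\cS_i$, and $\wh\alpha_{t,i}=(\bar X_{t,i}-\wh\nu_t)_+$ otherwise.

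\begin{remark}\label{comp}
If $z$ is a level and $y_i$ is the largest value counted by $Q(z)$, then $y_i-2\eps\le z$ is also a level. Hence the smallest level is one of $p$ candidates. For each $k$, \eqref{d} is simply an upper bound on $z$. For fixed $\eps$, Steps 2 and 3 therefore cost $O(p\log p)$ per period. Step 4 costs $O(T)$ per unit by dynamic programming, since a valid sequence either extends its last run by one period or appends a new run of length $L$. Step 1 needs $p$ singular value decompositions.
\end{remark}

\section{Assumptions and Theoretical Results}

\subsection{Assumptions}

In what follows, $c\ge1$ is a fixed constant.

\begin{itemize}
\item[(IC)] (Identification). \emph{The loadings $\mb A_r,\mb A_c$ have at most $c$ columns, $\mb A_r^\top\one_p=\mb 0$ and $\mb A_c^\top\one_q=\mb 0$. For every $t$, $\min_i\alpha^*_{t,i}=\min_j\beta^*_{t,j}=0$.}
\item[(E1)] (Structure of the noise). \emph{We have $\mb E_t=\mb A_{e,r}\mb F_{e,t}\mb A_{e,c}^\top+\boldsymbol\Sigma\circ\mb U_t$. The deterministic matrices $\mb A_{e,r},\mb A_{e,c}$ have at most $c$ columns, each with absolute sum at most $c$. The entries of $\boldsymbol\Sigma$ are deterministic and lie in $[1/c,c]$.}
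\item[(E2)] (Serial dependence). \emph{We have $\mb F_{e,t}=\sum_{w\ge0}a_{e,w}\mb G_{t-w}$ and $\mb U_t=\sum_{w\ge0}a_w\mb H_{t-w}$. Each filter has sum of squares one and absolute sum at most $c$. All entries of all $\mb G_t$ and $\mb H_t$ are independent, with mean zero and variance one.}
\item[(E3)] (Tails). \emph{These entries are sub-Gaussian with variance proxy at most $c$.}
\item[(R)] (Rates). \emph{We have $\ell=o(q)$ and $\log\log(eL)=o(\ell)$.}
\end{itemize}

The first four assumptions are those of Cen, Liu and Lam (2025), with the constants made explicit. No condition on the strength or dynamics of the factors is needed. The first part of (R) says that $m_*\to0$. The second part holds automatically for $L=1$, and it holds for every $L$ if $\log T=p^{o(1)}$.

\subsection{Theoretical results}

\begin{theorem}[Block consistency above the threshold]\label{upper}
Let (IC), (E1)--(E3) and (R) hold, and fix $\eps\in(0,1/10]$.
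\begin{itemize}
\item[(i)] If $m\ge(1+6\eps)m_*$, then
\[
\inf_{\ba^*\in\Theta(m,L)}\PP(\wh\cS=\cS)\to1,
\]
uniformly in the grand means, column effects and common components.
\item[(ii)] Let $L=1$ and let $\cS$ be non-random. Allow the non-zero effects to be random and to depend arbitrarily on the noise. If $\PP\{\ba^*\in\Theta(4m_*,1)\}\to1$, then $\PP(\wh\cS=\cS)\to1$.
\end{itemize}
\end{theorem}

By conditioning, part (i) covers random effects that are independent of the noise. Part (ii) is included because Cen, Liu and Lam (2025) do not assume such independence. Their Assumption~(R2) requires a penalty level $\lambda$ with $q^{-1}\log(p\sum_i|\cS_i|)=o(\lambda)$ and $\lambda=o_P(m^2)$. Since $\sum_i|\cS_i|\ge T$, this gives \eqref{old} in probability. Together with their standing convention $m=O_P(1)$, it also gives (R) for $L=1$. Thus $\wh\cS$, with $L=1$ and any fixed $\eps$, is block consistent throughout the setting of their Theorem~5.

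The next result shows that the constant in $m_*$ cannot be lowered.

\begin{theorem}[Impossibility below the threshold]\label{lower}
Let $E_{t,ij}=\sigma\sum_{w\ge0}a_wH_{t-w,ij}$ with independent standard normal innovations. Let $\bb_t^*=\mb0$, and let the common components be known and independent of the noise, with loadings as in (IC). Suppose that either
\begin{itemize}
\item[(i)] the noise is serially independent and $L\le T/3$; or
\item[(ii)] $(a_w)$ is any fixed filter as in (E2) and $L=1$.
\end{itemize}
If $m\le(1-\delta)m_*$ for a fixed $\delta\in(0,1)$, then
\[
\sup_{\wt\cS}\ \inf_{\mu\in\mathbb R^T,\ \ba^*\in\Theta(m,L)}\PP(\wt\cS=\cS)\to0.
\]
The supremum is over all estimators, including those that know $m$, $L$ and the law of the noise.
\end{theorem}

As $\eps$ and $\delta$ are arbitrary, $m_*$ is the minimax threshold over the noise class (E1)--(E3) with level $\sigma$, whenever (R) holds and $L\le T/3$. For $L=1$ it is also the threshold for each fixed Gaussian filter separately. If $T/L$ is bounded, then $qm_*^2\sim8\sigma^2\log p$, which does not involve $T$. The improvement over the rate $\log(pT)$ is of unbounded order whenever $\log(pN)=o(\log T)$.

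\begin{remark}
If the baselines $\nu_t$ were known, the threshold would be $qm^2=8\sigma^2\log(pN)$. The first construction in the proof of Theorem~\ref{lower} gives necessity. For sufficiency, put $\ell=\log(pN)$, cut $\bar X_{t,i}-\nu_t$ at $(1+\eps)\wh\tau$, and apply Step~4 with Lemmas~\ref{tail}, \ref{scale} and \ref{decode}(i)--(ii). Hence the unknown baselines cost nothing to first order when $N\le p$, and at most a factor of two in $m^2$ otherwise.
\end{remark}

\begin{corollary}[Estimation of the effects]\label{est}
Under the conditions of either part of Theorem~\ref{upper}, for each $t$,
\[
\frac1p\|\wh\ba_t-\ba_t^*\|^2=O_P\Big(\frac{p-K_t}{pq}\Big),\qquad
\max_{s\in[T],\,i\in[p]}|\wh\alpha_{s,i}-\alpha^*_{s,i}|=O_P\Big(\sqrt{\frac{\log(pT)}q}\Big).
\]
\end{corollary}

Above the threshold, the first bound removes the logarithm from the rate $\log(p)/q$ that Theorem~3(ii) of Cen, Liu and Lam (2025) gives for the estimator anchored at the sample minimum.

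\section{Limits of Regularized Estimation}

Let $\wt\alpha_{t,i}=\bar X_{t,i}-\min_j\bar X_{t,j}$. For each unit $i$ and a common $\lambda>0$, DAFL minimizes
\begin{equation}\label{daflloss}
\frac12\sum_{t=1}^T(\wt\alpha_{t,i}-x_t)^2+\lambda\sum_{t=2}^T\frac{|x_t-x_{t-1}|}{\wt\alpha_{t,i}\vee\wt\alpha_{t-1,i}}+\lambda\sum_{t=1}^T\frac{|x_t|}{\wt\alpha_{t,i}},
\end{equation}
where a zero denominator forces the numerator to vanish. It estimates $\cS_i$ by $\{t:x_t\le0\}$. Denote the resulting blocks by $\wh\cS^\lambda$, and put
\[
m_D=\frac{\sigma}{\sqrt q}\Big\{\sqrt{12\log(p^2T)}+2\sqrt{\log T}\Big\}.
\]

\begin{proposition}\label{dafl}
Let the $E_{t,ij}$ be independent $\mathcal N(0,\sigma^2)$, and fix $\delta\in(0,1)$. Suppose that either (i) $L=1$ and $m\le(1-\delta)m_D$, or (ii) $L$ is arbitrary and $m\le2(1-\delta)\sigma\sqrt{\log(T)/q}$. Then there are effects in $\Theta(m,L)$ for which
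\[
\PP(\wh\cS^\lambda=\cS\text{ for some }\lambda>0)\to0.
\]
\end{proposition}

The statement covers every data-driven choice of $\lambda$. To compare with $m_*$, first let $L=1$. For $T\ge p$,
\[
m_D^2/m_*^2\ge(\sqrt{12}+2)^2/16=1+\sqrt3/2>1.86.
\]
For $p\ge T$, expanding the square gives $qm_D^2/\sigma^2\ge24\log p+40\log T$, so $m_D^2\ge3m_*^2$. By part (ii), the loss of DAFL is unbounded when $\log(pN)=o(\log T)$, despite its fusion penalty.

\section{Concluding Remarks}

The zeros of the main effects can be recovered down to the signal $m_*$ in \eqref{crit}, and no further in the minimax sense. The results are first-order and asymptotic. The constants in the procedure, notably $J$, were chosen to simplify the proofs, and we make no claim about small samples. To benefit from persistence, the procedure needs a lower bound $L$ on the run lengths. Adaptation to an unknown $L$ remains open, as does the threshold for a given non-trivial filter when $L>1$.

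\section*{References}
{\small
Butucea, C., Ndaoud, M., Stepanova, N.~A. and Tsybakov, A.~B. (2018). Variable selection with Hamming loss. \emph{Annals of Statistics}, 46.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Annals of Statistics}, 49.

Cen, Z. and Cho, H. (2026). Multiple change point detection in the mean and covariance of high-dimensional matrix time series. arXiv:2610.07392.

Cen, Z., Liu, K. and Lam, C. (2025). Main effect factor models in high-dimensional matrix time series: identification and sparsity. arXiv:2508.12510.

Chernoff, H. (1964). Estimation of the mode. \emph{Annals of the Institute of Statistical Mathematics}, 16.

Gao, Z. and Stoev, S. (2020). Fundamental limits of exact support recovery in high dimensions. \emph{Bernoulli}, 26.

Kaddouri, I. and Ndaoud, M. (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

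Kim, I. and Ramdas, A. (2025). Locally minimax optimal confidence sets for the best model. arXiv:2503.21639.

Lam, C. and Cen, Z. (2025). Matrix-valued factor model with time-varying main effects. \emph{Journal of Econometrics}.

Liu, K., Lam, C. and Cen, Z. (2026). Multilevel main effects matrix factor model. arXiv:2610.18335.

Wang, D., Liu, X. and Chen, R. (2019). Factor models for matrix-valued high-dimensional time series. \emph{Journal of Econometrics}, 208.
}

\clearpage
\appendix
\begin{center}{\Large\bfseries Supplementary materials}\end{center}

\section{Technical Proofs}

Throughout, $\tau=\sigma\sqrt{2\ell/q}=m_*/2$. Note that $\ell\to\infty$, $pN\le e^\ell$ and $p\le e^{(1-b)\ell}$.

\subsection{Proof of theorems}

\begin{proof}[Proof of Theorem~\ref{upper}]
Consider part (i). By Lemma~\ref{scale}, there are a deterministic sequence $\eta\to0$ and an event $G$, determined by the noise, such that $\PP(G)\to1$ and $|\wh\tau/\tau-1|\le\eta$ on $G$.

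Fix $t$ and label the units so that $\alpha^*_{t,1}\le\dots\le\alpha^*_{t,p}$. This labelling is non-random. The decisions in Steps 2 and 3 are unchanged by a common shift of the $y_i$, so we may take $\nu_t=0$ in \eqref{rowmean}. Put
\[
\theta_i=\alpha^*_{t,i}/\wh\tau,\qquad e_i=|\bar E_{t,i}|/\{(1-\eta)\tau\}.
\]
On $G$ we have $|y_i-\theta_i|\le e_i$. Also, every non-zero $\theta_i$ is at least $(2+12\eps)/(1+\eta)$, which eventually exceeds $2+10\eps$. Lemma~\ref{tail} gives
\begin{equation}\label{etail}
\PP\Big(\sum_{i\in I}e_i^2\ge x\Big)\le e^{-\ell\{x-o(1)\}}
\end{equation}
uniformly in $t$, $1\le|I|\le8J$ and $0\le x\le2J$. We use this to check conditions (P1)--(P3) of Lemma~\ref{period}.

Let $J\le j\le n\le p$. If at least $j$ of $e_1,\dots,e_n$ exceed $h(n/j)$, then at least $\binom jJ$ subsets $I\subseteq[n]$ of size $J$ have $\sum_{i\in I}e_i^2\ge Jh(n/j)^2$. By Markov's inequality, the probability of this is at most
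\[
\frac{\binom nJ}{\binom jJ}e^{-\ell\{Jh(n/j)^2-o(1)\}}
\le\Big(\frac{en}j\Big)^J\Big(\frac nj\Big)^{-J}e^{-\ell\{J\eps^2-o(1)\}}\le e^{-\ell\{4-o(1)\}}.
\]
There are at most $e^{2\ell}$ pairs $(j,n)$, so (P1) fails with probability at most $e^{-\ell\{2-o(1)\}}$.

Next, (P2) fails with probability at most $pe^{-\ell\{2-b+\eps^2-o(1)\}}\le e^{-\ell\{1+\eps^2-o(1)\}}$. The same final bound holds for $\PP(e_i>1+\eps)$. If $K_t<8J$, then (P3) fails with probability at most
\[
\sum_{n=1}^p\frac{1}{Nn}e^{-\ell\{\eps^2-o(1)\}}\le\frac{1+\ell}Ne^{-\ell\{\eps^2-o(1)\}}.
\]
Let $B_{t,i}=G\cap\{t\in\check\cS_i\triangle\cS_i\}$ and $\kappa=e^{-\eps^2\ell/2}$. By Lemma~\ref{period}, eventually and for all $t$,
\begin{equation}\label{two}
\max_i\PP(B_{t,i})\le\frac\kappa{pN}\ \text{ if }K_t\ge8J,\qquad
\PP\Big(\bigcup_iB_{t,i}\Big)\le\frac\kappa N\ \text{ if }K_t<8J.
\end{equation}

Return to the original labels, and take $d_{t,i}$ from Lemma~\ref{decode}. On $G\cap\{\wh\cS\ne\cS\}$, part (i) of that lemma implies
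\[
\sum_{t:K_t\ge8J}\sum_{i=1}^p\frac{\mathbb I(B_{t,i})}{d_{t,i}}+\sum_{t:K_t<8J}\frac{\mathbb I(\bigcup_iB_{t,i})}{\min_id_{t,i}}\ge\frac12.
\]
Markov's inequality, \eqref{two} and Lemma~\ref{decode}(ii)--(iii) now give
\[
\PP(\wh\cS\ne\cS)\le\PP(G^c)+2(5+129J)\,\kappa\log(eL).
\]
This tends to zero by (R), and no bound above depends on the parameters. Part (i) follows.

For part (ii), we first show that Steps 2 and 3 ignore the exact values of entries above $y_{(1)}+4$. By \eqref{b}, a level satisfies $z+1+5\eps<y_{(1)}+4$, which settles Step 2. In Step 3, \eqref{c} and $h(N)<1$ force $z\le y_{(1)}+1$ and $y_{(k)}\le y_{(1)}+2$. An entry above $y_{(1)}+4$ is therefore never selected, and it automatically satisfies its inequality in \eqref{d}.

For $L=1$ we have $pT\le e^\ell$. By \eqref{etail}, $\max_{t,i}|\bar E_{t,i}|/\wh\tau\le1.1$ with probability tending to one. On $G$, an effect of size at least $4m_*=8\tau$ eventually has $\theta_i\ge7$. On these events its unit has $y_i\ge5.9>y_{(1)}+4$. Moreover, $\wh\tau$ does not depend on the main effects. So, with probability tending to one, $\wh\cS$ is unchanged when every non-zero effect is replaced by $4m_*$. The modified effects are non-random, and part (i) applies.
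\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Subtract the known common components. The remaining data consist of the row averages and the matrices $\mb E_t\mb M_q$. The latter are free of the parameters and, by normality and equal variances, independent of the $\bar E_{t,i}$. It therefore suffices to consider \eqref{rowmean}. We choose units so that $\sigma/\sqrt q=1$. As in Butucea et al.\ (2018), we bound the Bayes probability of success under a prior built from independent bits.

Consider case (i). Let $n=\lfloor(T+1)/(L+1)\rfloor-1$. Then $n\ge1$, and $3n\ge n+2>N/2$. Partition $[T]$ into $n+1$ intervals of length at least $L$, separated by $n$ single periods that we call free. A \emph{switching} unit has effects $0$ and $m$ on alternate intervals. Its sparse block lies in $\mathcal P_L$ whatever its state in the free periods.

\emph{First construction, used when $p\ge N$.} Let $\mu_t=0$, let unit 1 always be zero, and let all other units switch. In each free period, each switching unit has effect $0$ or $m$ according to an independent fair bit. There are $n(p-1)\ge pN/12$ bits. The two means for a bit are at distance $\Delta=m$, and $\Delta^2/8\le(1-\delta)^2\log(pN)$.

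\emph{Second construction, used when $p<N$.} Outside the free periods, let $\mu_t=0$, let unit 1 be zero, let unit 2 switch, and give all other units effect $2m$. In each free period, an independent fair bit selects $\mu_t\one_p+\ba_t^*$ from
\[
(0,m,2m,\dots,2m)\qquad\text{and}\qquad(m/2,m/2,2m,\dots,2m).
\]
The zero sets are $\{1\}$ and $\{1,2\}$, and all non-zero effects are at least $m$. There are $n\ge N/6$ bits. Here $\Delta=m/\sqrt2$, so $\Delta^2/8\le(1-\delta)^2\log N$, and $N\to\infty$.

In both constructions $\cS$ determines the bits, and different bits affect independent observations. With $B$ bits, the largest possible probability of finding all of them is
\[
\{1-\bar\Phi(\Delta/2)\}^B\le\exp\{-B\bar\Phi(\Delta/2)\}.
\]
Since $\log\bar\Phi(x)\sim-x^2/2$ as $x\to\infty$, the bounds on $B$ and $\Delta$ give $B\bar\Phi(\Delta/2)\to\infty$. This proves case (i).

In case (ii), the autocovariances $\gamma_s=\sum_wa_wa_{w+s}$ are absolutely summable. Fix an integer $D\ge2$ with $2\sum_{s\ge D}|\gamma_s|\le\delta$. Take the $\lfloor T/D\rfloor$ multiples of $D$ as the free periods, with the same bits as above. In every other period, draw $\mu_t\one_p+\ba_t^*$ independently and uniformly from $[0,M]\times[2M,3M]^{p-1}$, where $M\ge m$. The effects lie in $\Theta(m,1)$, and in those periods unit 1 is the only zero.

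Shifting this uniform law by a vector $\mb v$ changes it by at most $\sum_i|v_i|/M$ in total variation. Condition on the noise and let $M\to\infty$ with $p,q,T$ fixed. Up to a vanishing total variation error, the observations outside the free periods are then independent of the bits and of the noise, so they can be discarded.

For each unit, the noise in the free periods has a covariance matrix whose eigenvalues are at least $1-\delta$, by Gershgorin's theorem. In law, it is the sum of white noise with variance $1-\delta$ and an independent Gaussian vector. Revealing the latter can only help the estimator. The calculation of case (i) then applies, with $(1-\delta)^2$ replaced by $1-\delta$.
\end{proof}

\subsection{Auxiliary results and proofs}

\begin{proof}[Proof of Corollary~\ref{est}]
On $\{\wh\cS=\cS\}$ the zero effects are estimated without error. Each of the other $p-K_t$ effects has error at most $|\bar E_{t,i}-K_t^{-1}\sum_{j:t\in\cS_j}\bar E_{t,j}|$. Every $\bar E_{t,i}$ is centered and sub-Gaussian with variance proxy $O(1/q)$, by (E1)--(E3). Markov's inequality gives the first claim and a union bound gives the second.
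\end{proof}

\begin{proof}[Proof of Proposition~\ref{dafl}]
Again let $\sigma/\sqrt q=1$, so that the $\bar E_{t,i}$ are independent standard normal. The minimizer of \eqref{daflloss} is non-negative, because it is unique and taking positive parts does not increase the loss.

For (i), let $M\ge m$ and specify the effects as follows.
\begin{itemize}
\item For odd $t$, $\ba_t^*=(0,M,\dots,M)^\top$.
\item For $t\equiv2\pmod4$, $\ba_t^*=(m,0,M,\dots,M)^\top$.
\item For $t\equiv0\pmod4$, $\ba_t^*=\mb0$.
\end{itemize}
Choose $M$ so large that, with probability tending to one, no unit with effect $M$ ever attains the sample minimum. Work on this event, suppose that $\wh\cS^\lambda=\cS$, and consider only $t<T$.

Let $t\equiv0$ and $i\ge2$. Then $x_t=0<x_{t\pm1}$. If $\wt\alpha_{t,i}>0$, the right derivative of \eqref{daflloss} in $x_t$ is at most $-\wt\alpha_{t,i}+\lambda/\wt\alpha_{t,i}$, and it must be non-negative. Thus $\wt\alpha_{t,i}^2\le\lambda$.

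Let $t\equiv2$ and $i=1$. Then $x_t>0=x_{t\pm1}$ and $\wt\alpha_{t\pm1,1}=0$. Stationarity gives $0<x_t=\wt\alpha_{t,1}-3\lambda/\wt\alpha_{t,1}$. Combining the two cases eliminates $\lambda$:
\begin{equation}\label{need}
\min_{t\equiv2}\wt\alpha_{t,1}>\sqrt3\max_{t\equiv0,\ i\ge2}\wt\alpha_{t,i}.
\end{equation}

Put $u=(1-\delta)\sqrt{\log(p^2T)}$, and take two disjoint groups of $\lfloor(p-1)/2\rfloor$ units from $\{2,\dots,p\}$. In a given period, the first group contains a noise value above $u$ and the second contains one below $-u$ with probability at least a constant times $\{1\wedge p\bar\Phi(u)\}^2$. Multiplied by $T$, this diverges. So the right side of \eqref{need} is at least $2\sqrt3u$ with probability tending to one.

For $t\equiv2$ we have $\wt\alpha_{t,1}=(m+\bar E_{t,1}-\bar E_{t,2})_+$, and the differences are independent $\mathcal N(0,2)$. So the left side of \eqref{need} is at most $\{m-2(1-\delta)\sqrt{\log T}\}_+\le2\sqrt3u$ with probability tending to one. This contradicts \eqref{need}.

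For (ii), let $\ba_t^*=(0,m,\dots,m)^\top$ for all $t$. With probability tending to one, $\bar X_{t,2}<\bar X_{t,1}$ for some $t$. In that period a unit with a non-zero effect has $\wt\alpha_{t,i}=0$, and DAFL sets it to zero for every $\lambda$.
\end{proof}

\begin{lemma}\label{tail}
Assume (E1)--(E3), $\ell\to\infty$ and $\ell=o(q)$. For fixed $k$ and $C$, uniformly in $t$, $1\le|I|\le k$ and $0\le x\le C$,
\[
\PP\Big(\sum_{i\in I}\bar E_{t,i}^2\ge x\tau^2\Big)\le e^{-\ell\{x-o(1)\}}.
\]
\end{lemma}

\begin{proof}
For a unit vector $\mb u\in\mathbb R^I$, let $Z_{\mb u}=(\sqrt q/\sigma)\sum_{i\in I}u_i\bar E_{t,i}$. This is a weighted sum of independent innovations. The weight of $H_{t-w,ij}$ is $u_i\Sigma_{ij}a_w/(\sigma\sqrt q)$, and the squares of these weights sum to at most one. The weight of $G_{t-w,rs}$ is $a_{e,w}(\sum_{i\in I}u_iA_{e,r;ir})(\one_q^\top\mb A_{e,c})_s/(\sigma\sqrt q)$, and these squares sum to $O(1/q)$. Every weight is $O(q^{-1/2})$.

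By Taylor expansion and (E3), every innovation $H$ satisfies $\log\EE e^{sH}\le s^2/2+C'|s|^3$ for $|s|\le1$, with a common constant $C'$. Since $\ell=o(q)$, it follows that $\log\EE e^{sZ_{\mb u}}\le\{1+o(1)\}s^2/2$ uniformly in $0\le s\le\sqrt{2C\ell}$. Here Fatou's lemma handles the infinite sum. Thus $\PP(Z_{\mb u}\ge s)\le e^{-\{1-o(1)\}s^2/2}$ in this range.

Take a $(1/\ell)$-net of the unit sphere with at most $(3\ell)^k=e^{o(\ell)}$ points. The event in the lemma implies $Z_{\mb u}\ge(1-1/\ell)\sqrt{2\ell x}$ for some $\mb u$ in the net. A union bound completes the proof.
\end{proof}

\begin{lemma}\label{scale}
Under (IC), (E1)--(E3) and $\log p=o(q)$, the error $|\wh\sigma-\sigma|$ is eventually bounded by an $o_P(1)$ variable that depends only on the noise.
\end{lemma}

\begin{proof}
Let $\mb V_i=(\Sigma_{ij}U_{t,ij})_{t,j}$ and $\bar{\mb V}=p^{-1}\sum_i\mb V_i$. Double centering removes the grand mean and the main effects. Hence all rows of $\mb W_i-(\mb V_i-\bar{\mb V})$ lie in the span of $\one_q$ and the columns of $\mb A_c$ and $\mb A_{e,c}$. Once $R\ge2c+1$, this gives $\rho_R(\mb W_i)\le\|\mb V_i\|_F+\|\bar{\mb V}\|_F$ and
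\[
\rho_R(\mb W_i)\ge\rho_{2R}(\mb V_i)-\|\bar{\mb V}\|_F\ge\|\mb V_i\|_F-\sqrt{2R}\,\|\mb V_i\|-\|\bar{\mb V}\|_F.
\]
We use the upper bound for all $i$, and the lower bound for one index $i_0$ that attains the maximum defining $\sigma$. There are three terms to control.

First, independence across rows gives $\EE\|\bar{\mb V}\|_F^2=O(Tq/p)=o(Tq)$.

Second, for fixed $t$ the variables $U_{t,ij}^2-1$ are independent, centered and uniformly sub-exponential. Bernstein's inequality and a union bound give
\[
\EE\max_i\Big|\frac{\|\mb V_i\|_F^2}{Tq}-\frac1q\sum_j\Sigma_{ij}^2\Big|
\le\frac1T\sum_t\EE\max_i\Big|\frac1q\sum_j\Sigma_{ij}^2(U_{t,ij}^2-1)\Big|=O\Big(\sqrt{\frac{\log p}q}\Big).
\]

Third, for unit vectors $\mb u,\mb v$, the variable $\mb u^\top\mb V_{i_0}\mb v$ is a weighted sum of innovations. By Young's convolution inequality, its squared weights sum to at most $c^2(\sum_w|a_w|)^2\le c^4$. It is therefore sub-Gaussian with bounded variance proxy. A union bound over $(1/4)$-nets of sizes $9^T$ and $9^q$ gives $\|\mb V_{i_0}\|^2=O_P(T+q)$. Hence $R\|\mb V_{i_0}\|^2=o_P(Tq)$.
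\end{proof}

The next lemma is deterministic. It contains the main step of the argument.

\begin{lemma}\label{period}
Let $p\ge8J$ and $\log(32J)\le\eps^2\ell$. Suppose $|y_i-\theta_i|\le e_i$ for all $i$, where for some $K\in[p]$,
\[
\theta_1=\dots=\theta_K=0,\qquad 2+10\eps<\theta_{K+1}\le\dots\le\theta_p.
\]
Consider the following conditions.
\begin{itemize}
\item[(P1)] For all $J\le j\le n\le p$, fewer than $j$ of $e_1,\dots,e_n$ exceed $h(n/j)$.
\item[(P2)] $\max_ie_i\le\sqrt{2-b}+\eps$.
\item[(P3)] $\sum_{i\le K}e_i^2\le h(N)^2$, and $e_1^2+e_n^2\le h(Nn)^2$ for all $2\le n\le p$.
\end{itemize}
If $K\ge8J$ and (P1), (P2) hold, then Steps 2 and 3 correctly classify every unit with $e_i\le1+\eps$. If $K<8J$ and (P1), (P3) hold, then they correctly classify all units.
\end{lemma}

\begin{proof}
We have $h(8)\le2\eps$ and $h(p/J)\le1+\eps$. Apply (P1) with $j=\lceil n/8\rceil$ for $n\ge8J$, and with $(j,n)=(J,p)$. This yields
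\begin{equation}\label{counts}
\#\{i\le n:e_i>2\eps\}<J\vee\frac n8\quad(0\le n\le p),\qquad \#\{i:e_i>1+\eps\}<J.
\end{equation}
For $n<8J$, the first bound follows from the case $n=8J$.

\emph{Every level is within $4\eps$ of some $\theta_i$.} Suppose that a level $z$ is not, and let $n=\#\{i:\theta_i\le z+1+3\eps\}$. A unit counted by $Q(z)$ has $e_i>2\eps$ if $i\le n$, and $e_i>1+\eps$ if $i>n$. So $Q(z)<J+\{J\vee(n/8)\}$. As $Q(z)\ge2J$, we get $n>8J$ and $Q(z)<n/4$. On the other hand, more than $7n/8$ units have $y_i\le z+1+5\eps$ by \eqref{counts}. Then \eqref{a} gives $Q(z)>7n/16$, a contradiction.

We also note that if $|\wh z|\le4\eps$, the cut in Step 2 lies in $[1+\eps,1+9\eps]$. It then correctly classifies every unit with $e_i\le1+\eps$.

\emph{Many zeros.} Let $K\ge8J$. By \eqref{counts}, $Q(0)>7K/8$ and $\#\{i:y_i\le1+5\eps\}\le K+J$. Thus $z=0$ satisfies \eqref{a}, and it satisfies \eqref{b} by (P2). Therefore $\wh z\le0$. Since $\wh z$ is within $4\eps$ of some $\theta_i\ge0$, we have $|\wh z|\le4\eps$. This proves the first assertion.

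\emph{Few zeros, when a level exists.} Let $K<8J$. By (P3), every $e_i$ is at most $h(Np)\le1+\eps$, and $y_{(1)}\le e_1\le\sqrt b+\eps$. By \eqref{b},
\[
\wh z\le\sqrt b+\sqrt{2-b}+2\eps\le2+2\eps.
\]
A mean within $4\eps$ of $\wh z$ must then be zero. So $|\wh z|\le4\eps$, and all units are classified correctly.

\emph{Few zeros, when no level exists.} Since all $e_i\le1+\eps$, the $K$ smallest observations are those of the zeros. The value $k=K$ is admissible with $z=0$. Indeed, \eqref{c} follows from (P3). A violation of \eqref{d} would produce $j$ units with $e_i>h(p/j)$, contrary to (P1).

It remains to exclude an admissible $k>K$. Suppose that such a $k$ exists, with corresponding $z$. The $k$ smallest observations include unit 1 and some unit $n>K$. By \eqref{c}, (P3) and the triangle inequality in $\mathbb R^2$,
\begin{equation}\label{tri}
\sqrt{z^2+(\theta_n-z)^2}\le h(N)+h(Nn).
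\end{equation}
Since $b\le1/2$, we also have
\begin{equation}\label{half}
h(N)^2\le h(32JN)^2\le\tfrac12+2\eps^2\le\tfrac12(1+\eps)^2.
\end{equation}
The left side of \eqref{tri} is at least $\theta_n/\sqrt2$. If $n\le32J$, then \eqref{half} gives $\theta_n\le2+2\eps$, a contradiction.

Let $n>32J$ and $j=\lceil n/2\rceil$. Then $j\ge J$, and $k+j\le7n/8$ because $k\le8J<n/4$. By \eqref{counts}, more than $7n/8$ units have $y_i\le\theta_n+2\eps$. Hence $y_{(k+j)}\le\theta_n+2\eps$, and \eqref{d} yields
\[
\theta_n-z\ge2-2\eps-h(2p/n).
\]
By the Cauchy--Schwarz inequality with the vector $(1,3)$,
\[
\sqrt{10}\sqrt{z^2+(\theta_n-z)^2}\ge z+3(\theta_n-z)=\theta_n+2(\theta_n-z)>6(1+\eps)-2h(2p/n).
\]
The rank $n$ cancels from the sum of squares
\[
h(Nn)^2+h(2p/n)^2=2\eps^2+\frac{\log(2pN)}\ell\le1+3\eps^2\le(1+\eps)^2.
\]
Combining these displays with \eqref{tri}, \eqref{half} and Cauchy--Schwarz once more,
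\[
6(1+\eps)<\sqrt{10}\,h(N)+\big\{\sqrt{10}\,h(Nn)+2h(2p/n)\big\}\le(\sqrt5+\sqrt{14})(1+\eps).
\]
This is false, because $(\sqrt5+\sqrt{14})^2=19+\sqrt{280}<36$. Hence $K$ is the largest admissible value.
\end{proof}

\begin{lemma}\label{decode}
Suppose $\cS_i\in\mathcal P_L$ for all $i$. Let $\mathcal C_i$ consist of the first and last points of all runs of $\cS_i$, and put $d_{t,i}=L\wedge\{1+\operatorname{dist}(t,\mathcal C_i)\}$. Then:
\begin{itemize}
\item[(i)] if $\wh\cS_i\ne\cS_i$, then $\sum_{t\in\check\cS_i\triangle\cS_i}1/d_{t,i}\ge1/2$;
\item[(ii)] $\sum_t1/d_{t,i}\le5N\log(eL)$ for each $i$;
\item[(iii)] $\sum_{t:K_t<8J}1/\min_id_{t,i}\le129JN\log(eL)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), minimality gives $|\wh\cS_i\triangle\check\cS_i|\le|\cS_i\triangle\check\cS_i|$. So at least half of the points of $\wh\cS_i\triangle\cS_i$ belong to $\check\cS_i\triangle\cS_i$. The set $\wh\cS_i\triangle\cS_i$ is a disjoint union of non-empty intersections of a true run with an estimated run. One such intersection $W$ has at least half of its points in $\check\cS_i\triangle\cS_i$. Either $W$ contains an endpoint of the true run, or it is an entire estimated run and $|W|\ge L$. In both cases $d_{t,i}\le|W|$ on $W$, which proves (i).

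For any non-empty $\mathcal A\subseteq[T]$, at most $2|\mathcal A|$ points lie at a given distance from $\mathcal A$. Hence
\begin{equation}\label{harm}
\sum_{t=1}^T\frac1{L\wedge\{1+\operatorname{dist}(t,\mathcal A)\}}\le N+2|\mathcal A|\log(eL).
\end{equation}
As $|\mathcal C_i|\le2N$, part (ii) follows.

For (iii), call $t$ thin if $K_t<8J$. We may assume that a thin period exists. Partition $[T]$ into at most $2N$ intervals of at most $L$ points each. In an interval containing thin periods, let $t_1\le t_2$ be the first and last of them. Put into $\mathcal A$ the points $t_1,t_2$ and all points of $\bigcup_i\mathcal C_i$ strictly between them.

A unit that contributes such a point changes state within $[t_1,t_2]$. It does so exactly once, since two changes would enclose a run shorter than $L$. It therefore contributes at most two points, and it is zero at $t_1$ or at $t_2$. There are at most $16J-2$ such units. Each interval thus contributes at most $32J$ points, so $|\mathcal A|\le64JN$.

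Finally, let $t$ be thin, with $t_1\le t\le t_2$ as above, and let $s\in\mathcal C_i$. Either $s\in\mathcal A$, or one of $t_1,t_2$ lies between $t$ and $s$. Hence $\operatorname{dist}(t,\mathcal C_i)\ge\operatorname{dist}(t,\mathcal A)$ for every $i$, and \eqref{harm} proves (iii).
\end{proof}

\end{document}
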